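# THE DETERMINISTIC EVALUATION COMPLEXITY OF MONOTONE COMPLEMENTARITY PROBLEMS UNDER THE MAX-NORM SCALED LIPSCHITZ CONDITION HAS DIMENSION EXPONENT 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lešaja analyzed a long-step homogeneous interior-point algorithm under a scaled Lipschitz condition stated in the maximum norm, and obtained an iteration bound linear in the dimension $n$. We determine how far the power of $n$ can be lowered for monotone problems with a known bound on a solution, when the cost is the number of evaluations of the function and its Jacobian. For fixed scaled Lipschitz constants, $O(n^{2/3}\ln^5 n)$ evaluations per digit of accuracy suffice. Conversely, for every $\delta>0$ there are constants, independent of $n$, for which every deterministic algorithm needs $n^{2/3-\delta}$ evaluations to reach inverse polynomial accuracy when $n$ is large. In particular, the $\sqrt n$ bound of short-step methods does not extend to this condition.

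**Keywords:** Nonlinear complementarity problem, scaled Lipschitz condition, interior-point algorithm, homogeneous model, lower complexity bound.

## 1. INTRODUCTION

The monotone nonlinear complementarity problem (NCP) contains the optimality conditions of convex programs and of convex-concave games. Iteration bounds for interior-point methods on this problem rest on a smoothness condition that controls the error of the Newton linearization. A standard choice is the scaled Lipschitz condition (SLC) used by Potra and Ye [11]. Under a condition of this type Andersen and Ye [2] proved that their homogeneous short-step algorithm takes $O(\sqrt n\ln(1/\varepsilon))$ iterations.

These papers measure the scaled linearization error in the $\ell_1$ or $\ell_2$ norm. Lešaja [7] measures it in the $\ell_\infty$ norm, which is a weaker requirement. He proves a bound of order $n\ln(1/\varepsilon)$ for a long-step homogeneous algorithm [7, Theorem 4.8]. He assumes that the augmented transformation of [2] is a $P_*(\kappa)$-function, a class that includes the monotone functions as the case $\kappa=0$. He also contrasts the exponent 1 of long-step methods with the exponent 1/2 of short-step methods. It is natural to ask whether the larger exponent is due to the long steps or to the weaker condition. We know of no earlier bound sublinear in $n$ under this condition, and of no lower bound excluding $\sqrt n$.

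In this paper we show that the correct exponent is 2/3. Our first objective is an algorithm for monotone problems with a known bound on a solution. For fixed SLC constants it reduces the gap by a constant factor with $O(n^{2/3}\ln^5n)$ evaluations (Theorem 4.7). No bound on the Jacobian is needed. The algorithm allows each variable to fall by at most one half in a phase. This confines the phase to a simplex of $\ell_1$-diameter $O(n)$, on which we accelerate proximal steps in a norm close to $\ell_1$.

Our second objective is a matching lower bound for all deterministic algorithms, including those with exact line searches (Theorem 5.5). For each $\delta>0$ it gives $n^{2/3-\delta}$ evaluations for large $n$, with SLC constants that depend on $\delta$ but not on $n$. In the hard instances both the function and its augmented transformation are monotone and satisfy SLC, and the solution is unique and strictly complementary. The bound therefore applies to the class considered in [7, Theorem 4.8] for every $\kappa\ge0$.

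The closest earlier results concern bounds that do not depend on the dimension. Carmon et al. [4] found the exponent 2/3, in the ratio of two radii, for convex minimization with a Euclidean ball oracle. Adil et al. [1] treated $\ell_p$ balls with $p\ge2$. Zhang et al. [13] obtained nearly matching bounds for monotone variational inequalities with a Lipschitz higher derivative in Euclidean space; see also Jiang and Yoon [5]. Two ideas used below appear in [13]. One is to predict a proximal point by extrapolation and bound the squared prediction errors. The other is to hide a chain of directions behind flat gates. We also use a stepsize bisection as in Monteiro and Svaiter [8], a shift operator as in Park and Ryu [10], the resisting oracle of Nemirovsky and Yudin [9], and Spencer's hyperbolic cosine potential [12]. These results do not settle the question for SLC. That condition compares the error with a quadratic form which may be nearly singular, and it must hold on the whole orthant.

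Our cost model counts evaluations only. The steps of our algorithm solve explicitly given monotone variational inequalities rather than linear systems, and we make no claim about arithmetic cost.

Section 2 states the problem and the assumptions. The algorithm is described in Section 3 and analyzed in Section 4. Section 5, which can be read directly after Section 2, proves the lower bound.

## 2. PROBLEM

Let $f:\mathbb R^n_+\to\mathbb R^n$ be a monotone $C^1$ function. We consider
$$\text{(NCP)}\qquad s=f(x),\qquad (x,s)\ge0,\qquad x^Ts=0 .$$
As in [7], the goal is a point of
$$\mathcal F_\varepsilon=\{(x,s)\ge 0:\ x^Ts<\varepsilon,\ \|s-f(x)\|_2<\varepsilon\}.$$
We write $e$ for the vector of ones, and $X,Y$ for the diagonal matrices of $x,y$. For a $C^1$ map $A$ let
$$E_A(x,x')=A(x')-A(x)-\nabla A(x)(x'-x),\qquad q_A(x,x')=(x'-x)^T\nabla A(x)(x'-x).$$
If $A$ is monotone then $q_A\ge0$. The condition of [7] then reads as follows.

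**Scaled Lipschitz condition (SLC).** There is an increasing function $v:(0,1)\to(1,\infty)$ such that
$$\|XE_f(x,x')\|_\infty\le v(\alpha)\,q_f(x,x')\quad\text{whenever } x>0,\ \|X^{-1}(x'-x)\|_\infty\le\alpha<1 .$$

**Bounded solution (BS).** NCP has a solution $x^*$ with $e^Tx^*\le R$, where $R>0$.

An algorithm is given $n,v,R,\varepsilon$. It learns about $f$ through *evaluations*, each of which returns $f(x)$ and $\nabla f(x)$ at a chosen $x\ge0$. All other computation is exact and free.

The augmented transformation of [2, 7] is
$$\psi(x,\tau)=\big(\tau f(x/\tau),\ -x^Tf(x/\tau)\big).\tag{2.1}$$

Let $\mathcal K$ be a convex set. We call $w$ a *residual of $A$ at $y\in \mathcal K$ over $\mathcal K$* if
$$(A(y)-w)^T(z-y)\ge0\quad\text{for all } z\in \mathcal K .$$
A continuous map on a nonempty compact convex set has a point with residual $0$, by Brouwer's theorem. If $w,w'$ are residuals at $y,y'$ over the same set, adding the two inequalities gives
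$$(w-w')^T(y-y')\ \ge\ (A(y)-A(y'))^T(y-y').\tag{2.2}$$

## 3. ALGORITHM

Let $n\ge3$, fix $\alpha\in(0,1)$, and put
$$V=2\max\{v(\alpha),1/\alpha\},\qquad C=\{y:\ y\ge e/2,\ e^Ty\le12n\},\qquad D=24n .$$
The $\ell_1$-diameter of $C$ is at most $D$. Residuals are taken over $C$ unless another set is named.

The outer iterates stay in a wide neighborhood of the central path:
$$x>0,\qquad Xf(x)\ge\mu e,\qquad x^Tf(x)\le10n\mu .\tag{3.1}$$

**Algorithm 3.1**

**I** (Initialization) Take $x$ and $\mu>0$ satisfying (3.1).

**S** (Step) Define
$$G(y)=\mu^{-1}Xf(Xy)-Y^{-1}e .\tag{3.2}$$
Use Algorithm 3.2 to find $y\in C$ at which $G$ has a residual $w$ with $\|w\|_\infty\le1/(96n)$. Replace $(x,\mu)$ by $(Xy,3\mu/4)$.

**T** (Termination) Stop if $x^Tf(x)$ is below the required tolerance. Otherwise repeat (S).

For the inner algorithm let $a=1/\ln n$. Let $\|\cdot\|$ be the $\ell_{1+a}$ norm and $\|\cdot\|_*$ its dual. Then
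$$\|d\|\le\|d\|_1\le3\|d\|,\qquad \|w\|_\infty\le\|w\|_*\le3\|w\|_\infty .$$
The gradient $J$ of $\frac12\|\cdot\|^2$ is a continuous, positively homogeneous bijection of $\mathbb R^n$, with $\|J(d)\|_*=\|d\|$ and $J(d)^Td=\|d\|^2$. The uniform convexity inequality of Ball, Carlen and Lieb [3], in its gradient form, states that
$$\|b\|^2\ge\|u\|^2+2J(u)^T(b-u)+a\|b-u\|^2\quad\text{for all }b,u.\tag{3.3}$$
In particular $(J(b)-J(u))^T(b-u)\ge a\|b-u\|^2$. We use the parameters
$$\rho=\frac1{12V},\qquad\Theta=\Big(\frac D\rho\Big)^{2/3},\qquad L=\frac D\Theta=\rho\sqrt\Theta,\qquad \ell_0=\frac{a\rho}8,\qquad\eta=\frac a{48\Theta}.$$

The inner algorithm keeps a number $\sigma>0$, a point $y\in C$, and a residual $w$ at $y$ of
$$A_\sigma(z)=G(z)+\sigma J(z-e).$$
Suppose $m=\|w\|_*>0$, and define the unit vector $u$ by $J(u)=-w/m$. A trial looks for a proximal point close to the prediction $y+\ell u$.

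**Trial with stepsize $\ell\in[\ell_0,L]$.** Put
$$B(z)=\sigma J(z-e)+\frac m\ell J(z-y),\qquad \mathcal K=\{z\in C:\ \|z-y-\ell u\|\le\rho\}.$$
The trial fails if $\mathcal K$ is empty. Otherwise set $z^0=y$. For $j=1,\dots,\nu$, where $\nu$ is given in (4.4), let $z^j\in\mathcal K$ be the point at which the strongly monotone map
$$z\mapsto G(z^{j-1})+\nabla G(z^{j-1})(z-z^{j-1})+B(z)\tag{3.4}$$
has residual $0$ over $\mathcal K$. Then $E^j=E_G(z^{j-1},z^j)$ is a residual of $G+B$ at $z^j$ over $\mathcal K$.

The *output* is $z=z^\nu$, and its *deviation* is $\|z-y-\ell u\|$. The trial *succeeds* if $\|E^\nu\|_*\le\eta m$ and the deviation is less than $\rho$. Otherwise it fails.

After a success the ball constraint is inactive at $z$, so $E^\nu$ is also a residual over $C$. Hence
$$w^+=E^\nu-\frac m\ell J(z-y)$$
is a residual of $A_\sigma$ at $z$. A successful trial is called *accepted* if $\ell=L$ or the deviation is at least $\rho/2$. Otherwise it is called *short*.

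**Algorithm 3.2**

**I** (Initialization) Set $y=e$, $w=G(e)$, $\sigma=2$.

**S** (Step) While $\|w\|_*>\sigma D$, find an accepted trial and replace $(y,w)$ by $(z,w^+)$. To find one, try $\ell=L$, then $\ell=\ell_0$, and then bisect between a short stepsize and a failed stepsize. Stop the search at the first accepted trial.

**T** (Termination) If $2\sigma D\le1/(96n)$, return $y$. Otherwise replace $(w,\sigma)$ by $(w-\frac\sigma2J(y-e),\frac\sigma2)$ and go to (S).

## 4. GLOBAL CONVERGENCE

In this section $f$ is monotone and satisfies SLC. We first transfer SLC to the map (3.2), writing $E=E_G$ and $q=q_G$.

**Lemma 4.1.** *If (3.1) holds, then $G$ is monotone on the positive orthant, $\|G(e)\|_\infty\le10n$, and*
$$\|E(y,y')\|_\infty\le Vq(y,y')\quad\text{for }y,y'\in C\text{ with }\|Y^{-1}(y'-y)\|_\infty\le\alpha.\tag{4.1}$$
*In particular, (4.1) applies when $\|y'-y\|_1\le1/V$.*

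**Proof:** Both terms of (3.2) are monotone, and the bound on $G(e)$ follows from (3.1). Since $y\ge e/2$, SLC at the point $Xy$ gives (4.1) for the first term with constant $2v(\alpha)$. Let $d=y'-y$. The $i$-th remainder of the second term has absolute value $d_i^2/(y_i^2y_i')\le2d_i^2/y_i^2$, and its quadratic form is $\sum_i d_i^2/y_i^2$. Adding the two estimates proves (4.1). The last claim follows from $V\ge2/\alpha$. ♦

The next lemma treats distant points. Its constant $\Gamma$ is large, but only $\ln\Gamma$ enters the complexity.

**Lemma 4.2.** *There is $\Gamma\ge1$, depending only on $n,\alpha,V$, with $\ln\Gamma=O(\alpha^{-1}\ln^2(nV))$, such that for all $y,y'\in C$*
$$q(y,y')\le4VD\,(y'-y)^T(G(y')-G(y)),\tag{4.2}$$
$$\|E(y,y')\|_\infty\le\Gamma q(y,y').\tag{4.3}$$

**Proof:** Let $d=y'-y$, $\gamma(t)=G(y+td)$ and $Q(t)=d^T\gamma'(t)$, so that $Q(0)=q(y,y')$. For $t=1/(2VD)$, monotonicity and (4.1) give
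$$d^T(\gamma(1)-\gamma(0))\ge d^T(\gamma(t)-\gamma(0))\ge tQ(0)-DVt^2Q(0)=tQ(0)/2 .$$
This is (4.2).

For $t\in[0,1]$ we have $y_i+td_i\ge|d_i|\max\{1/D,\min(t,1-t)\}$. Define $t_0=0$ and
$$t_{j+1}=\min\big\{1,\ t_j+\alpha\max\{1/D,\min(t_j,1-t_j)\}\big\}.$$
Then $t_k=1$ for some $k=O(\alpha^{-1}\ln n)$, and (4.1) applies from $t_j$ to every point of $[t_j,t_{j+1}]$.

Let $\Delta_j=t_{j+1}-t_j$, $\zeta=\Delta_j/(2VD)$ and $\beta_j=\|\gamma'(t_{j+1})-\gamma'(t_j)\|_\infty$. Expand $\gamma(t_{j+1})-\gamma(t_{j+1}-\zeta)$ once around $t_j$ and once around $t_{j+1}$. By (4.1),
$$\zeta\beta_j\le2V\Delta_j^2Q(t_j)+V\zeta^2Q(t_{j+1}).$$
Hence $\beta_j\le4V^2DQ(t_j)+Q(t_{j+1})/(2D)$. We also have $Q(t_{j+1})\le Q(t_j)+D\beta_j$. Together these give
$$\beta_j\le9V^2DQ(t_j),\qquad Q(t_{j+1})\le cQ(t_j),\qquad c=10V^2D^2 .$$
Thus $Q(t_j)\le c^kQ(0)$ and $\|\gamma'(t_j)-\gamma'(0)\|_\infty\le kc^kQ(0)$ for all $j\le k$. Finally,
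$$E(y,y')=\sum_{j<k}\big[\gamma(t_{j+1})-\gamma(t_j)-\Delta_j\gamma'(t_j)\big]+\sum_{j<k}\Delta_j\big[\gamma'(t_j)-\gamma'(0)\big],$$
so (4.3) holds with $\Gamma=(V+k)c^k$. ♦

We set the number of Newton steps in a trial to
$$\nu=1+\lceil\log_2(102\,\Gamma^2VD^3/\eta)\rceil=O(\alpha^{-1}\ln^2(nV)).\tag{4.4}$$

A full step reduces the residual because of the regularization. A step that misses its prediction reduces the residual because of (3.3). The choice of $\Theta$ balances the two effects.

**Lemma 4.3.** *Let $0<m\le3\sigma D$. A successful trial has $\|z-y\|\le(1+\eta)\ell$. An accepted trial has $\|w^+\|_*\le(1-3\eta)m$.*

**Proof:** Let $b=(z-y)/\ell$. Then $w=-mJ(u)$ and $w^+=E^\nu-mJ(b)$. Apply (2.2) to $A_\sigma$ and divide by $m\ell$:
$$J(u)^Tb-\|b\|^2\ge\frac{a\sigma\ell}m\|b\|^2-\eta\|b\| .$$
Since $J(u)^Tb\le\|b\|$, we get $\|b\|\le1+\eta\le2$. By (3.3), $2J(u)^Tb\le1+\|b\|^2-a\|b-u\|^2$. Therefore
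$$\Big(1+\frac{2a\sigma\ell}m\Big)\|b\|^2+a\|b-u\|^2\le1+4\eta .$$
If $\ell=L$, then $2a\sigma\ell/m\ge a/(2\Theta)=24\eta$, so $\|b\|^2\le(1+4\eta)(1-12\eta)$. If the deviation is at least $\rho/2$, then $a\|b-u\|^2\ge a\rho^2/(4L^2)=12\eta$. In both cases $\|b\|^2\le1-8\eta$. Hence $\|b\|\le1-4\eta$, and $\|w^+\|_*\le m(\eta+\|b\|)\le(1-3\eta)m$. ♦

**Lemma 4.4.** *Let $0<m\le3\sigma D$. The trial with stepsize $\ell$ succeeds in each of the following cases:*

*(i) $\ell=\ell_0$;*

*(ii) the trial with some stepsize $\ell'$ is short, and $\ell'\le\ell\le(1+\eta)\ell'$.*

**Proof:** Let $B$ and $\mathcal K$ correspond to $\ell$. We first find $\bar z\in C$ and a residual $\bar w$ of $G+B$ at $\bar z$ such that
$$\|\bar z-y-\ell u\|\le3\rho/4,\qquad\|\bar w\|_*\le m\ell_0/\ell\le m.\tag{4.5}$$
In case (i) take $\bar z=y$ and $\bar w=w$. In case (ii) let $\bar z$ and $\bar E$ be the output and the last remainder of the short trial, and take
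$$\bar w=\bar E+m(1/\ell-1/\ell')J(\bar z-y).$$
Lemma 4.3 gives $\|\bar w\|_*\le3\eta m\le m\ell_0/L$. The first inequality of (4.5) holds because $\ell-\ell'\le\eta L\le a\rho/48$. In both cases $\bar z\in\mathcal K$.

Next we bound the error of the first Newton step. The vector $w$ is a residual of $G+B$ at $y$. So (2.2) gives $(\bar z-y)^T(G(\bar z)-G(y))\le2mD$, and (4.2) gives $q(y,\bar z)\le8VD^2m$. Over $\mathcal K$, the map (3.4) with $j=1$ has residual $0$ at $z^1$ and residual $\bar w-E(y,\bar z)$ at $\bar z$. By (2.2) and (4.3),
$$(z^1-\bar z)^T\nabla G(y)(z^1-\bar z)\le D(m+8\Gamma VD^2m).$$
The quadratic form of $\nabla G(y)$ is positive semidefinite. Therefore
$$q(y,z^1)\le2D(m+8\Gamma VD^2m)+16VD^2m\le34\Gamma VD^3m,$$
and $\|E^1\|_\infty\le34\Gamma^2VD^3m$ by (4.3).

The later steps stay in $\mathcal K$, whose $\ell_1$-diameter is at most $6\rho=1/(2V)$. For $j\ge1$, the map that defines $z^{j+1}$ has residual $E^j$ at $z^j$ and residual $0$ at $z^{j+1}$, both over $\mathcal K$. By (2.2), $q(z^j,z^{j+1})\le\|E^j\|_\infty/(2V)$. Then (4.1) gives $\|E^{j+1}\|_\infty\le\|E^j\|_\infty/2$. By (4.4), $\|E^\nu\|_*\le\eta m$.

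Finally, $G+B$ is strongly monotone with modulus $am/\ell$. Applying (2.2) over $\mathcal K$ to $z$ and $\bar z$ gives
$$\|z-\bar z\|\le(\eta\ell+\ell_0)/a\le\rho/48+\rho/8<\rho/4 .$$
By (4.5) the deviation of $z$ is less than $\rho$. ♦

**Lemma 4.5.** *Algorithm 3.2 returns a point as required by Algorithm 3.1 after $O(\alpha^{-1}(nV)^{2/3}\ln^5(nV))$ evaluations.*

**Proof:** The inequality $\|w\|_*\le3\sigma D$ holds initially by Lemma 4.1. It is preserved in (S) by Lemma 4.3, and in (T) because $\|J(y-e)\|_*\le D$. At termination, $w-\sigma J(y-e)$ is a residual of $G$ of norm at most $2\sigma D\le1/(96n)$.

By Lemma 4.4 the trial with $\ell_0$ succeeds, and the bisection interval always has length greater than $\eta\ell_0$. So a search ends after $O(\ln(L/(\eta\ell_0)))=O(\ln(nV))$ trials. By Lemma 4.3 each value of $\sigma$ needs $O(1/\eta)=O((nV)^{2/3}\ln n)$ searches. There are $O(\ln n)$ values of $\sigma$, and each trial uses at most $\nu+1$ evaluations. ♦

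**Lemma 4.6.** *Step (S) of Algorithm 3.1 preserves (3.1).*

**Proof:** Let $t=Xf(x)/\mu$ and $t^+=Xf(Xy)/\mu$. By (3.1), $t\ge e$ and $e^Tt\le10n$. Put $\lambda=G(y)-w$, so that $t^+=\lambda+Y^{-1}e+w$. By monotonicity of $f$,
$$t^T(y-e)\le(t^+)^T(y-e)\le\lambda^T(y-e)+n+\tfrac14 .\tag{4.6}$$
Since $e\in C$, we have $\lambda^T(y-e)\le0$. Hence $e^Ty\le t^Ty\le11n+\frac14$, and the constraint $e^Ty\le12n$ is inactive. It follows that $\lambda\ge0$ and $\lambda^T(y-e/2)=0$, so $\lambda^T(y-e)=-\lambda^Ty$. Now (4.6) and $y\ge e/2$ give $\lambda^Ty\le6n+\frac14$.

The new complementarity products, divided by $\mu$, are $y_it_i^+=y_i\lambda_i+1+y_iw_i$. Since $\sum_iy_i|w_i|\le\frac18$, each is at least $\frac78>\frac34$. Their sum is at most $7n+\frac38\le10n\cdot\frac34$. ♦

It remains to supply a starting point. We use the usual artificial variable (see [6] for the linear case).

**Theorem 4.7.** *Let $n\ge2$, and let $f$ be monotone and satisfy SLC and BS. Let $\alpha,\varepsilon\in(0,1)$, $V=2\max\{v(\alpha),1/\alpha\}$ and $\Phi=\max\{1,\|f(Re/n)\|_\infty\}$. A deterministic algorithm finds a point of $\mathcal F_\varepsilon$ with*
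$$O\Big(\alpha^{-1}(nV)^{2/3}\,\ln^5(nV)\,\ln\frac{(n+R)\Phi}\varepsilon\Big)$$
*evaluations. The implied constant is absolute.*

**Proof:** Define $\tilde f(x,\xi)=(f(x)+\xi e,\ 2R-e^Tx)$ on $\mathbb R^{n+1}_+$. The added part is affine with a skew-symmetric matrix. So $\tilde f$ is monotone and satisfies SLC with the same $v$.

At $x=Re/n$, $\xi=2\Phi$, the first $n$ complementarity products lie in $[R\Phi/n,3R\Phi/n]$ and the last equals $2R\Phi$. Thus (3.1) holds in dimension $n+1$ with $\mu=R\Phi/n$. By Lemma 4.6, after $k$ steps of Algorithm 3.1 the gap of $\tilde f$ satisfies
$$\pi:=x^Tf(x)+2R\xi\le20R\Phi(3/4)^k .$$
Put $s=f(x)+\xi e>0$. Then $x^Ts\le\pi$. Monotonicity gives $(x-x^*)^Tf(x)\ge0$, so $x^Tf(x)\ge(x^*)^Tf(x)\ge-R\xi$. Hence $\xi\le\pi/R$ and $\|s-f(x)\|_2\le\sqrt n\,\pi/R$. Therefore $(x,s)\in\mathcal F_\varepsilon$ after $O(\ln((n+R)\Phi/\varepsilon))$ steps, and Lemma 4.5 bounds the cost of each. ♦

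## 5. LOWER BOUND

We now construct problems on which the exponent in Theorem 4.7 cannot be lowered. The symbols introduced in Sections 3 and 4 are no longer in use.

Let $N=n+1$, let $p\ge3$ be an integer, and let $1\le M\le\sqrt N$. Put
$$T=\Big\lfloor\frac{(MN^{1-5/p})^{2/3}}{144\ln N}\Big\rfloor,\qquad K=18N^{5/p},\qquad r=\frac{2K}{M\sqrt N},\qquad b=3rT\ln N .\tag{5.1}$$
We assume $T\ge1$. Since $T\le N/(144\ln N)$, this forces $N>900$. Note also that $r\ge36/N$.

An instance is determined by orthonormal vectors $u_1,\dots,u_T\in\mathbb R^N$ with
$$e^Tu_j=0,\qquad\|u_j\|_\infty\le2/\sqrt N .\tag{5.2}$$
Let $\omega$ be the odd $C^1$ function with $\omega(t)=t$ on $[0,r]$ and $\omega(t)=r(1+\ln(t/r))$ for $t\ge r$. For $z\in\mathbb R^N_+$ define
$$g(z)=z-e-bu_1-\sum_{j=1}^{T-1}\big(u_j^Tz-\omega(u_j^Tz)\big)u_{j+1},\tag{5.3}$$
$$\Omega(z)=\tfrac12K^{-p}\Big(\sum_{i=1}^N(1+z_i)^p\Big)^2,\qquad F=g+\nabla\Omega .$$
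The $j$-th term of the sum in (5.3) vanishes while $|u_j^Tz|\le r$, and this hides $u_{j+1}$. By (5.2) the linearization error is spread over many coordinates, so the maximum norm permits a very small $r$. The convex function $\Omega$ is negligible near $e$. Its purpose is to secure SLC where some coordinate is large.

**Lemma 5.1.** *Let $z,z'\ge0$, $h=z'-z$ and $Q=q_F(z,z')$. Then:*

*(i) $Q\ge N^{-2}\|h\|_2^2$;*

*(ii) $\|z\|_\infty\|E_g(z,z')\|_\infty\le MQ$;*

*(iii) if $z'\le\Lambda z$ with $\Lambda\ge1$, then $\sum_iz_i|E_{\nabla\Omega}(z,z')_i|\le2p\Lambda^{2p}Q$.*

**Proof:** Let $t_j=u_j^Tz$ and $\xi_j=u_j^Th$. Then
$$q_g(z,z')=\|h\|_2^2-\sum_{j<T}(1-\omega'(t_j))\xi_j\xi_{j+1},\qquad0<\omega'\le1.\tag{5.4}$$
With $w=e+z$, $W=\sum_iw_i^p$ and $H=\sum_iw_i^{p-2}h_i^2$, we also have
$$h^T\nabla^2\Omega(z)h\ge p(p-1)K^{-p}WH\ge0.\tag{5.5}$$

(i) The largest eigenvalue of the adjacency matrix of a path on $T$ vertices is $2\cos\frac\pi{T+1}$. So (5.4) is at least $(1-\cos\frac\pi{T+1})\|h\|_2^2\ge2(T+1)^{-2}\|h\|_2^2\ge N^{-2}\|h\|_2^2$.

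(ii) Let $S=\sum_{j<T}\omega'(t_j)\xi_j^2$. Clearly $S\le\|h\|_2^2$. For $c\in[0,1]$ we have $c\xi_j\xi_{j+1}\le\frac c2\xi_j^2+\frac12\xi_{j+1}^2$. So (5.4) also gives $S\le2q_g(z,z')\le2Q$.

The function $1/\omega'(t)=\max\{1,|t|/r\}$ has Lipschitz constant $1/r$. Since $\omega'\le1$, it follows that $|\omega'(t+\xi)-\omega'(t)|\le\omega'(t)|\xi|/r$. Integration gives
$$|\omega(t+\xi)-\omega(t)-\omega'(t)\xi|\le\omega'(t)\xi^2/(2r)\quad\text{for all }t,\xi .$$
By (5.2),
$$\|E_g(z,z')\|_\infty\le\frac S{r\sqrt N}=\frac{MS}{2K}.$$
If $\|z\|_\infty\le K$, the claim follows from $S\le2Q$. Otherwise (5.5) gives $Q\ge(\|z\|_\infty/K)^p\|h\|_2^2\ge(\|z\|_\infty/K)S$, and the claim follows again.

(iii) The $i$-th component of $\nabla\Omega$ is $pK^{-p}Ww_i^{p-1}$. Its second derivative in the direction $h$ is bounded in absolute value by
$$p(p-1)K^{-p}\Big[pHw_i^{p-1}+2p\,w_i^{p-2}|h_i|\sum_kw_k^{p-1}|h_k|+(p-2)Ww_i^{p-3}h_i^2\Big].$$
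This is a polynomial in $w$ of degree $2p-3$ with nonnegative coefficients. On the segment from $z$ to $z'$ it is therefore at most $\Lambda^{2p}$ times its value at $z$. Multiply the value at $z$ by $w_i\ge z_i$ and sum over $i$. Since $(\sum_kw_k^{p-1}|h_k|)^2\le WH$, the sum is at most $4p^2(p-1)K^{-p}WH$, which is at most $4pQ$ by (5.5). Taylor's formula contributes a factor $\frac12$. ♦

We now pass from $F$ to a complementarity problem in such a way that SLC can be checked directly for the augmented transformation. Let $\Sigma=\{z\ge0:\ e^Tz=N\}$. For nonzero $\bar x\in\mathbb R_+^N$ write $\theta=e^T\bar x/N$ and $z=\bar x/\theta\in\Sigma$, and define
$$P(z)=F(z)-\frac{z^TF(z)}N\,e,\qquad\psi(\bar x)=\theta P(z),\qquad f(x)=\big(\psi_i(x,1)\big)_{i=1}^n .\tag{5.6}$$
The function $f$ is $C^1$ on $\mathbb R^n_+$. The map $\psi$ is homogeneous of degree one and satisfies $\bar x^T\psi(\bar x)=0$. Hence $\psi$ is exactly the augmented transformation (2.1) of $f$.

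**Lemma 5.2.** *Both $\psi$ and $f$ are monotone and satisfy SLC with*
$$v(\alpha)=(3M+4p)\Big(\frac{1+\alpha}{1-\alpha}\Big)^{2p+2}.\tag{5.7}$$

**Proof:** Let $\bar x=\theta z>0$ and $\bar x'=\theta'z'$ satisfy $|\bar x_i'-\bar x_i|\le\alpha\bar x_i$ for all $i$. Put $\Lambda=(1+\alpha)/(1-\alpha)$. Then $z'\le\Lambda z$ and $\theta\le\Lambda\theta'$. With $h=z'-z$ we have $e^Th=0$ and
$$\bar x'-\bar x=(\theta'-\theta)z+\theta'h,\qquad\nabla\psi(\bar x)(\bar x'-\bar x)=(\theta'-\theta)P(z)+\theta'\nabla P(z)h .$$
The function $z^TP(z)$ vanishes on $\Sigma$, and so does its derivative $h^TP(z)+z^T\nabla P(z)h$ in the direction $h$. Also $h^T\nabla P(z)h=Q$, where $Q=q_F(z,z')$. Therefore
$$q_\psi(\bar x,\bar x')=\theta'^2Q\ge0,$$
which proves monotonicity.

The remainder of the scalar function $z^TF(z)$ is $z'^TE_F(z,z')+Q$. Hence
$$E_\psi(\bar x,\bar x')=\theta'E_P(z,z')=\theta'\Big[E_F(z,z')-\frac{z'^TE_F(z,z')+Q}N\,e\Big].$$
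Multiply the $i$-th component of the bracket by $z_i$, and split $E_F=E_g+E_{\nabla\Omega}$. Since $e^Tz'=N$, Lemma 5.1(ii) bounds each of the two terms containing $E_g$ by $MQ$. Since $z_i\le N$ and $z'\le\Lambda z$, Lemma 5.1(iii) bounds each of the two terms containing $E_{\nabla\Omega}$ by $2p\Lambda^{2p+1}Q$. The remaining term is at most $Q$. Thus
$$\bar x_i\,|E_\psi(\bar x,\bar x')_i|\le\theta\theta'(3M+4p\Lambda^{2p+1})Q\le v(\alpha)\,q_\psi(\bar x,\bar x').$$
The claims for $f$ follow by fixing the last coordinate at 1. ♦

To locate the solution, define numbers that do not depend on the vectors $u_j$:
$$c_1=b,\qquad c_{j+1}=c_j-\omega(c_j).$$
They lie in $[0,b]$. Since $\omega(b)=r(1+\ln(3T\ln N))\le2r\ln N$, we have $c_T\ge rT\ln N\ge r$. Put $\hat z=e+\sum_jc_ju_j$. We will arrange that
$$\|\hat z-e\|_\infty\le1/4 .\tag{5.8}$$
Then $\hat z\in\Sigma$, and $g(\hat z)=0$ by (5.3).

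**Lemma 5.3.** *Suppose that (5.8) holds. Then:*

*(i) NCP has a unique solution $x^*$, and $e/3\le x^*\le3e$;*

*(ii) if $(x,s)\in\mathcal F_\varepsilon$ with $\varepsilon=N^{-7}$, then the vector $(x,1)$ is not orthogonal to $u_T$;*

*(iii) $\|f(3e)\|_\infty\le N$.*

**Proof:** For $0\le z\le2e$ we have
$$\|\nabla\Omega(z)\|_2\le p\,9^pK^{-p}N^{3/2}\le N^{-7/2}.\tag{5.9}$$
Let $z^*$ be a point where $F$ has residual $0$ over $\Sigma$. At $\hat z$ the map $F$ has residual $\nabla\Omega(\hat z)$. By (2.2), Lemma 5.1(i) and (5.9), $\|z^*-\hat z\|_2\le1/N$. Hence
$$e/2\le z^*\le3e/2,\qquad u_T^Tz^*\ge r-1/N\ge1/N .$$
As $z^*>0$, the vector $F(z^*)$ is a multiple of $e$, so $P(z^*)=0$. Let $\theta^*=1/z^*_N\ge2/3$, and define $x^*$ by $(x^*,1)=\theta^*z^*$. Then $f(x^*)=0$ and $e/3\le x^*\le3e$.

For any $x\ge0$ write $(x,1)=\theta z$. Using $\bar x^T\psi(\bar x)=0$ and Lemma 5.1(i), we obtain
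$$(x-x^*)^Tf(x)=-\theta\theta^*(z^*)^TP(z)=\theta\theta^*(z-z^*)^TF(z)\ge\tfrac23\theta N^{-2}\|z-z^*\|_2^2.\tag{5.10}$$
At a solution the left side is nonpositive, so $z=z^*$ and $x=x^*$. This proves (i).

If $u_T^Tz=0$, the right side of (5.10) is at least $\frac23\theta N^{-4}$. If $(x,s)\in\mathcal F_\varepsilon$, the left side is at most
$$\varepsilon(1+\|x-x^*\|_1)\le\varepsilon(N\theta+3n)\le4N^2\theta\varepsilon,$$
because $\theta\ge1/N$. For $\varepsilon=N^{-7}$ these bounds are incompatible, which proves (ii).

For $x=3e$ we have $2\le\theta\le3$ and $0\le z\le3e/2$. The map $g$ has Euclidean Lipschitz constant at most 2 and vanishes at $\hat z$. With (5.9) this gives $\|F(z)\|_2\le3\sqrt N$. So $\|f(3e)\|_\infty\le2\theta\|F(z)\|_\infty\le18\sqrt N\le N$. ♦

The vectors $u_j$ will be chosen while the algorithm runs. The next lemma shows that this is compatible with (5.2) and (5.8).

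**Lemma 5.4.** *Let subspaces $Z_1,\dots,Z_T\subset\mathbb R^N$ of dimension at most 2 be presented one at a time. One can choose $u_k$ orthogonal to $Z_1,\dots,Z_k$, before seeing $Z_{k+1}$, so that $u_1,\dots,u_T$ are orthonormal and satisfy (5.2) and (5.8).*

**Proof:** The vectors orthogonal to $e,u_1,\dots,u_{k-1},Z_1,\dots,Z_k$ form a subspace of dimension at least $N-3T\ge N/2$. A vertex of its intersection with $[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$. Normalizing this vertex gives a unit vector $u_k$ satisfying (5.2).

It remains to choose the sign of $u_k$. Let $\lambda=b^{-1}\sqrt{N\ln N/T}$, and take the sign that minimizes
$$\Pi_k=\sum_{i=1}^N\cosh\Big(\lambda\sum_{j\le k}c_j(u_j)_i\Big).$$
We have $\cosh(t+\xi)+\cosh(t-\xi)=2\cosh t\cosh\xi$ and $\cosh\xi\le\exp(\xi^2/2)$. Averaging over the two signs gives
$$\Pi_k\le\exp(2\lambda^2b^2/N)\,\Pi_{k-1}=N^{2/T}\Pi_{k-1}.$$
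Since $\Pi_0=N$, we get $\Pi_T\le N^3$, and so $\exp(\lambda\|\hat z-e\|_\infty)\le2N^3\le N^4$. By (5.1), $(T\ln N)^{3/2}\le MN/(96K)$. Therefore
$$\|\hat z-e\|_\infty\le4b\sqrt{\frac{T\ln N}N}=\frac{24K(T\ln N)^{3/2}}{MN}\le\frac14 .\qquad ♦$$

To cover exact line searches we allow a stronger kind of evaluation. A *line query* returns $f$ and $\nabla f$ at all nonnegative points of a chosen line.

**Theorem 5.5.** *Let $N=n+1$, let $p\ge3$ be an integer, let $1\le M\le\sqrt N$, and suppose that*
$$T=\Big\lfloor\frac{(MN^{1-5/p})^{2/3}}{144\ln N}\Big\rfloor\ge1 .$$
*Let $v$ be given by (5.7), $R=3n$ and $\varepsilon=N^{-7}$. For every deterministic algorithm there is a $C^1$ function $f:\mathbb R^n_+\to\mathbb R^n$ such that:*

*(i) $f$ and its augmented transformation are monotone and satisfy SLC with $v$;*

*(ii) NCP has a unique solution, which lies in $[1/3,3]^n$, and $\|f(3e)\|_\infty\le N$;*

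*(iii) the algorithm does not return a point of $\mathcal F_\varepsilon$ with fewer than $T$ evaluations, even if these are line queries.*

**Proof:** Run the algorithm for at most $T-1$ queries. If it stops earlier, add arbitrary queries. Let $Z_k$ be the span of the vectors $(x,1)$ with $x$ on the $k$-th line, and choose $u_k$ by Lemma 5.4. Answer the $k$-th query according to (5.6), keeping only the terms $j<k$ of the sum in (5.3). This answer involves only $u_1,\dots,u_k$.

If the algorithm has returned a pair $(x,s)$, let $Z_T$ be spanned by $(x,1)$. Otherwise let $Z_T=\{0\}$. Choose $u_T$ by Lemma 5.4, and let $f$ be the resulting function.

For $j\ge k$ the vector $u_j$ is orthogonal to $Z_k$. So the terms $j\ge k$ of (5.3) vanish in a neighborhood of each point of $Z_k\cap\Sigma$. All the answers given are therefore correct for $f$, and the deterministic algorithm makes the same run on $f$. Lemmas 5.2 and 5.3 give (i) and (ii). Since $u_T$ is orthogonal to $Z_T$, Lemma 5.3(ii) gives (iii). ♦

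Let $\mathcal N(n,v)$ be the least worst-case number of evaluations with which a deterministic algorithm finds a point of $\mathcal F_\varepsilon$ for $\varepsilon=(n+1)^{-7}$. The worst case is taken over all monotone $f$ that satisfy SLC with $v$, BS with $R=3n$, and $\|f(3e)\|_\infty\le n+1$.

**Corollary 5.6.**

*(i) For every fixed $v$, $\mathcal N(n,v)=O(n^{2/3}\ln^6n)$.*

*(ii) For every $\delta\in(0,2/3)$ there is a function $v$, independent of $n$, such that $\mathcal N(n,v)\ge n^{2/3-\delta}$ for all large $n$.*

*(iii) Let $v$ be given by (5.7) with $p=\lceil\ln(n+1)\rceil$ and $1\le M\le\sqrt{n+1}$. For large $n$, $\mathcal N(n,v)$ equals $(nM)^{2/3}$ up to factors polynomial in $\ln n$.*

**Proof:** Part (i) is Theorem 4.7 with $\alpha=1/2$. Part (ii) is Theorem 5.5 with $M=1$ and $p=\lceil4/\delta\rceil$. In (iii), $N^{5/p}$ is bounded, so $T$ is at least a constant times $(nM)^{2/3}/\ln n$. For the upper bound take $\alpha=1/p$ in Theorem 4.7 and note that $v(1/p)=O(M+\ln n)$. ♦

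Already the fixed choice $M=1$, $p=21$ forces a number of evaluations of order $n^{32/63}/\ln n$. Hence, under the condition of [7], no deterministic algorithm that uses a bounded number of evaluations and line searches per iteration can reach $\mathcal F_\varepsilon$ in $O(\sqrt n\ln(n/\varepsilon))$ iterations on all these instances. Several questions are not settled here. The lower bound does not cover randomized algorithms, and the function $v$ in Corollary 5.6(ii) depends on $\delta$. The upper bound is proved only for $\kappa=0$, and we do not claim that its dependence on $\varepsilon$ is optimal.

## REFERENCES

[1] Adil, D., Bullins, B., Jambulapati, A., and Sidford, A., "Convex optimization with $p$-norm oracles", arXiv:2410.24158, 2024.

[2] Andersen, E.D., and Ye, Y., "On a homogeneous algorithm for the monotone complementarity problem", *Mathematical Programming*, 84 (1999) 375–399.

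[3] Ball, K., Carlen, E.A., and Lieb, E.H., "Sharp uniform convexity and smoothness inequalities for trace norms", *Inventiones Mathematicae*, 115 (1994) 463–482.

[4] Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., and Tian, K., "Acceleration with a ball optimization oracle", *Advances in Neural Information Processing Systems*, 33 (2020).

[5] Jiang, R., and Yoon, T., "Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems", arXiv:2609.30212, 2026.

[6] Kojima, M., Megiddo, N., Noma, T., and Yoshise, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

[7] Lešaja, G., "Long-step homogeneous interior-point algorithm for the $P_*$-nonlinear complementarity problems", *Yugoslav Journal of Operations Research*, 12 (2002) 17–48.

[8] Monteiro, R.D.C., and Svaiter, B.F., "Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems", *SIAM Journal on Optimization*, 22 (2012) 914–935.

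[9] Nemirovsky, A.S., and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] Park, J., and Ryu, E.K., "Exact optimal accelerated complexity for fixed-point iterations", *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[11] Potra, F.A., and Ye, Y., "Interior-point methods for nonlinear complementarity problems", *Journal of Optimization Theory and Applications*, 88 (1996) 617–642.

[12] Spencer, J., "Balancing games", *Journal of Combinatorial Theory, Series B*, 23 (1977) 68–74.

[13] Zhang, H., Wu, W., Zhang, C., Fang, C., Li, H., and Lin, Z., "Matching higher-order oracle complexity for smooth monotone variational inequalities", arXiv:2609.13462, 2026.
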